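# Two-parameter Poisson-Dirichlet distributions as the equilibria of competing Brownian weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a summable sequence of weights whose logarithms perform independent Brownian motions, each with a drift equal to $-\theta/2$ times its current share of the total. We prove that, for every $\theta>-1$, the stationary laws of the ranked shares are exactly the mixtures over $\alpha$ of the Poisson-Dirichlet distributions $PD(\alpha,\theta)$, including the finite-dimensional members of the family. For $\theta\ge0$ we also find the long-time behaviour from every initial sequence with infinitely many positive terms. Outside a set of times of density zero, the law at time $t$ approaches $PD(\hat\alpha(t),\theta)$, where $\hat\alpha(t)\in[0,1]$ is an explicit function of the initial sequence that does not depend on $\theta$. Among such initial sequences we determine the domain of attraction of $PD(\alpha,\theta)$, for convergence in law when $\theta\geq0$ and for time-averaged laws when $-\alpha<\theta<0$.

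**Keywords:** two-parameter Poisson-Dirichlet distribution; competing particles; stationary distribution; relative entropy.

**MSC2020 subject classifications:** Primary 60K35, Secondary 60G57; 60J60.

## 1 Introduction

Let $\mathcal S$ be the set of sequences $v_1\ge v_2\ge\dots\ge0$ with sum 1, and let $\bar{\mathcal S}$ be the compact set of such sequences with sum at most 1. Both carry the product topology. The best known probability laws on $\mathcal S$ are obtained by stick-breaking.

**Definition 1.1** ([19])**.** *Let $0\le\alpha<1$ and $\theta>-\alpha$, and let $Y_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$, $i\geq 1$, be independent. Then $PD(\alpha,\theta)$ is the law of the decreasing rearrangement of the numbers $Y_i\prod_{j<i}(1-Y_j)$.*

The family has some boundary members, see Chapter 3 of [18]. For $\theta>0$ and an integer $m\ge1$, $PD(-\theta/m,\theta)$ is the ranked symmetric Dirichlet law with $m$ coordinates and parameter $\theta/m$. For $-1<\theta\le0$, $PD(-\theta,\theta)$ is the point mass at $(1,0,0,\dots)$. The admissible values of $\alpha$ are therefore

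$$\mathcal A_\theta=[0,1)\cup\{-\theta/m:m\ge1\}\quad(\theta>0),\qquad \mathcal A_\theta=[-\theta,1)\quad(-1<\theta\le0).$$

We also write $PD(1,\theta)$ for the point mass at $(0,0,\dots)\in\bar{\mathcal S}$.

These laws are used for species abundances, for Bayesian priors, and for the capital distribution curves of equity markets [22]. It is natural to ask which mechanism produces them. The diffusion of Petrov [17], see also [5, 9], has $PD(\alpha,\theta)$ as its unique equilibrium, but both parameters are written into its generator.

For $\theta=0$ there is an explanation in which $\alpha$ emerges by itself. Ruzmaikina and Aizenman [20] and Arguin [1] showed that a law on infinite sequences which is invariant under multiplication by suitable i.i.d. factors, followed by normalisation and ranking, is a mixture of the laws $PD(\alpha,0)$. The same laws arise as limits of finite rank-based market models [4]. We have found no corresponding result for $\theta\ne0$.

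Our starting point is the exact sampler of Dassios and Zhang [6]. Their Algorithm 3.1 proposes independent ratios $V_{j+1}/V_j\sim\mathrm{Beta}(j\alpha+\theta,1)$ and accepts the proposal with probability $V_1^\theta$. The negative logarithms of the proposed ratios are independent exponential variables with rates $\theta+j\alpha$. These are the stationary gaps of the infinite Atlas model found in [16] and [21], and that model is a gradient system with potential $\theta\max_ix_i$. Now put

$$F(x)=\log\sum_ie^{x_i},\qquad p_i(x)=\partial_iF(x)=e^{x_i-F(x)}.$$

The acceptance probability equals $\exp(\theta\max_ix_i-\theta F(x))$, so it formally replaces the Atlas potential by $\theta F$. This suggests the following process.

**Definition 1.2.** *Let $\theta>-1$ and $v\in\mathcal S$, and let $B_i$ be independent standard Brownian motions. Under $\mathbb P_v$, the process $X_t=(X_i(t))$, indexed by the $i$ with $v_i>0$, solves*

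$$dX_i(t)=-\frac\theta2\,p_i(X_t)\,dt+dB_i(t),\qquad X_i(0)=\log v_i. \tag{1.1}$$

*We write $V(t)\in\mathcal S$ for the decreasing rearrangement of the shares $p(t):=p(X_t)$, and $\mu_t$ for its law.*

The process $V$ is a well-defined Markov process, see Appendix A. With finitely many weights, the shares solve a stochastic replicator equation [10], and Dirichlet equilibria of such equations are known [12, 14]. For $v$ with infinitely many positive terms, define

$$r(y)=\sum_{i\ge y}v_i,\qquad \Phi(t)=\max_{0\le\beta\le1}\Big\{\log r\big(e^{\beta^2t/2}\big)+\Big(\beta-\frac{\beta^2}2\Big)t\Big\}, \tag{1.2}$$

and let $\hat\alpha(t)$ be the largest maximiser. It exists because $r$ is upper semicontinuous. We prove three results.

1. **Classification** (Theorem 4.3). For $\theta>-1$, the stationary laws of $V$ are exactly the mixtures of $PD(\alpha,\theta)$ over $\alpha\in\mathcal A_\theta$. No moment or growth condition is imposed.
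2. **Universality** (Theorem 4.1). For $\theta\ge0$ and every $v$ with infinitely many positive terms, the distance between $\mu_t$ and $PD(\hat\alpha(t),\theta)$ tends to zero outside a set of times of density zero.
3. **Domains of attraction** (Theorem 4.2). For $\theta\ge0$, $\alpha\in[0,1]$ and such $v$, $\mu_t$ converges to $PD(\alpha,\theta)$ if and only if $\log r(n)/\log n\to1-1/\alpha$. For $-\alpha<\theta<0$, the same condition is equivalent to convergence of the time-averaged laws.

Thus $\theta$ measures the feedback on large weights, while $\alpha$ is inherited from the tail of the initial state.

The case $\theta=0$ of the classification, where there is no interaction, is due to [20] and [1]. For the Atlas model, the analogous classification was formulated as Conjecture 1.3 of [21], and convergence and extremality were studied in [7, 2, 3]. The interaction in (1.1) is not rank-based, since every weight acts on every other, and we use no result about the Atlas model.

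When $\theta=0$, our proof reduces to the derivation of the Ghirlanda-Guerra identities by Gaussian integration by parts and convexity [11, 23], applied to a random energy model [8]. When $\theta\ne0$, the vector $X_t$ is not Gaussian. We recover an approximate integration by parts formula from the relative entropy method [24], using the free heat kernel as the reference, and we remove the time average with the Helffer-Sjöstrand representation [13].

Section 2 derives two approximate sampling identities for $\mu_t$. Section 3 controls their error terms through the growth of the total mass. The main theorems are in Section 4, and Section 5 contains examples. The construction of the process and the finite-dimensional case are in the appendices.

## 2 Approximate sampling identities under $\mathbb P_v$

For a vector $\mathbf n=(n_1,\dots,n_k)$ of positive integers with sum $n$, and for $v\in\mathcal S$, set

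$$P_{\mathbf n}(v)=\sum_{i_1,\dots,i_k\text{ distinct}}v_{i_1}^{n_1}\cdots v_{i_k}^{n_k}.$$

We use the following existing results, see [15] and Chapters 2 and 3 of [18]. Each $P_{\mathbf n}$ is a polynomial in the power sums $\sum_iv_i^m$, $m\ge2$, and so extends continuously to $\bar{\mathcal S}$. These extensions span a dense subspace of $C(\bar{\mathcal S})$ and satisfy

$$P_{\mathbf n}=\sum_{j=1}^kP_{\mathbf n+\mathbf e_j}+P_{(\mathbf n,1)}, \tag{2.1}$$

where $\mathbf e_j$ is the $j$-th unit vector. For $\alpha\in\mathcal A_\theta\cup\{1\}$, Pitman's sampling formula reads

$$\int P_{\mathbf n}\,dPD(\alpha,\theta)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)\prod_{j=1}^k(1-\alpha)_{n_j-1}}{(1+\theta)_{n-1}}, \tag{2.2}$$

where $(x)_m$ is the rising factorial. Weak convergence on $\bar{\mathcal S}$ is therefore metrised by

$$d(\mu,\nu)=\sum_{N\ge1}2^{-N}\max_{n=N}\Big|\int P_{\mathbf n}\,d(\mu-\nu)\Big|.$$

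We measure the failure of the Chinese restaurant rule by

$$R_{\mathbf n}(\mu,\alpha)=\int\big((n_1-\alpha)P_{\mathbf n}-(n+\theta)P_{\mathbf n+\mathbf e_1}\big)\,d\mu .$$

**Lemma 2.1.** *Let $\theta>-1$ and $N\ge2$. There is a constant $C(N,\theta)$ such that, for every probability $\mu$ on $\bar{\mathcal S}$ and every $\alpha\in[0,1]$ with $\alpha\ge-\theta$,*

$$\max_{n=N}\Big|\int P_{\mathbf n}\,d\big(\mu-PD(\alpha,\theta)\big)\Big|\le C(N,\theta)\max_{n<N}|R_{\mathbf n}(\mu,\alpha)|.$$

*Proof.* By (2.2), $R_{\mathbf n}(PD(\alpha,\theta),\alpha)=0$. Hence $\nu=\mu-PD(\alpha,\theta)$ satisfies

$$(n+\theta)\int P_{\mathbf n+\mathbf e_1}d\nu=(n_1-\alpha)\int P_{\mathbf n}d\nu-R_{\mathbf n}(\mu,\alpha).$$

By symmetry this bounds every $\int P_{\mathbf n+\mathbf e_j}d\nu$, and (2.1) then bounds $\int P_{(\mathbf n,1)}d\nu$. The claim follows by induction from $\int P_{(1)}d\nu=0$. □

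From now on we write

$$W_i(t)=\log v_i+B_i(t),\qquad D_i(t)=-\frac\theta2\int_0^tp_i(s)\,ds,\qquad a_i(t)=\frac{B_i(t)+D_i(t)}t .$$

Thus $X=W+D$, and $a_i(t)$ is the average velocity of the $i$-th particle. Note that $\sum_i|D_i(t)|=|\theta|t/2$. With $H(p)=\sum_ip_i^2$, Itô's formula gives

$$F(X_t)=\int_0^tp\cdot dB+\frac12\int_0^t\big(1-(1+\theta)H(V(s))\big)\,ds. \tag{2.3}$$

In particular $F(X_t)/t$ is bounded in $L^2$ for $t\ge1$. A central role is played by

$$\mathcal E(T)=\theta\Big(\int_0^T\mathbb E\big[p(t)\cdot a(t)\big]\,dt-2\,\mathbb EF(X_T)\Big). \tag{2.4}$$

In the next two lemmas $v$ has $N<\infty$ positive terms. Then $X$ is a diffusion in $\mathbb R^N$, started at $x=(\log v_i)$, with generator $L=\frac12\Delta-\frac12\nabla U\cdot\nabla$, where $U=\theta F$ and $U(x)=0$. We call a vector field *regular* if it is smooth and is bounded together with all its derivatives. The field $\nabla U=\theta p$ is regular. We put

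$$\delta\varphi=\operatorname{div}\varphi-\varphi\cdot\nabla U.$$

**Lemma 2.2** (Integration by parts)**.** *There is a function $I\ge0$ with $\int_0^TI(t)\,dt\le\mathcal E(T)$ for all $T$, such that for every regular field $\varphi$ and every $t>0$,*

$$\big|\mathbb E\big[\delta\varphi(X_t)-\varphi(X_t)\cdot a(t)\big]\big|\le I(t)^{1/2}\sup_y|\varphi(y)|.$$

*Proof.* Let $\gamma_t$ be the density of $W_t$, and put $\psi=\frac14\Delta U-\frac18|\nabla U|^2$. By Girsanov's theorem and Itô's formula, $X_t$ has the density $\rho_t=f_t\gamma_t$, where

$$f_t(y)=e^{-U(y)/2}\,\mathbb E\exp\Big(t\int_0^1\psi\big(x+u(y-x)+\sqrt t\,b_u\big)\,du\Big)$$

and $b$ is a standard Brownian bridge in $\mathbb R^N$. Hence $f$ is smooth for $t>0$. On bounded time intervals, the spatial derivatives of $\log f_t$ are bounded and $|\log f_t(y)|\le C(t+|y-x|)$. This justifies the differentiations and the integrations by parts below.

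Put $a=(y-x)/t=-\nabla\log\gamma_t$, $\sigma_t=\nabla(\log f_t+U)$ and $I(t)=\int|\sigma_t|^2\rho_t$. Then

$$\nabla\rho_t+\rho_t\nabla U=\rho_t(\sigma_t-a).$$

An integration by parts gives $\int(\delta\varphi-\varphi\cdot a)\rho_t=-\int\varphi\cdot\sigma_t\,\rho_t$, which implies the stated inequality.

Next, let $G(t)=\int(\log f_t+U)\rho_t$. We have $\partial_t\rho_t=\frac12\operatorname{div}(\rho_t(\sigma_t-a))$ and $\partial_t\gamma_t=\frac12\Delta\gamma_t$. It follows that

$$\begin{aligned}G'(t)&=-\frac12\int\sigma_t\cdot(\sigma_t-a)\rho_t-\frac12\int f_t\Delta\gamma_t\\&=-\frac12\int\sigma_t\cdot(\sigma_t-a)\rho_t-\frac12\int(\sigma_t-\nabla U)\cdot a\,\rho_t=-\frac12I(t)+\frac\theta2\,\mathbb E[p(t)\cdot a(t)].\end{aligned}$$

Now $G(0+)=0$, and $G(T)\ge\mathbb EU(X_T)$ because relative entropy is non-negative. Integrating over $(0,T)$ gives $\int_0^TI\le\mathcal E(T)$. □

Lemma 2.2 is useful only at typical times. The next lemma moves a test field backwards from a prescribed time to a typical one. Here $\mathbb E^y$ refers to the diffusion started at $y\in\mathbb R^N$, and $\mathbf 1=(1,\dots,1)$.

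**Lemma 2.3.** *Let $\theta\ge0$, and let $\varphi$ be a regular field with $0\le\varphi_i\le p_i$ for all $i$. For every $s\ge0$ there are a regular field $\varphi^s$ and probability vectors $w^s(y)$ such that*

$$\mathbb E^y\delta\varphi(X_s)=\delta\varphi^s(y),\qquad \mathbb E^y[\mathbf 1\cdot\varphi(X_s)]=\mathbf 1\cdot\varphi^s(y),\qquad 0\le\varphi^s_i\le w^s_i\le e^{(1+\theta)s}p_i .$$

*Proof.* For $s\geq u$, let $M_{u,s}$ solve $\partial_sM_{u,s}=-\frac12M_{u,s}\nabla^2U(X_s)$ with $M_{u,u}=\mathrm{Id}$. Define

$$\varphi^s(y)=\mathbb E^y[M_{0,s}\varphi(X_s)],\qquad w^s(y)=\mathbb E^y[M_{0,s}p(X_s)].$$

The field $\varphi^s$ is regular, locally uniformly in $s$. By the Feynman-Kac formula, $\partial_s\varphi^s=L\varphi^s-\frac12\nabla^2U\varphi^s$. Direct differentiation gives the commutation rule

$$\delta\big(L\varphi-\tfrac12\nabla^2U\varphi\big)=L\,\delta\varphi.$$

So $\delta\varphi^s$ is a bounded solution of the backward equation, and the first identity follows.

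The matrix $-\nabla^2U=\theta(pp^\top-\operatorname{diag}p)$ has non-negative off-diagonal entries, and its row and column sums vanish. Hence $M_{u,s}$ is doubly stochastic. This gives the second identity. It also shows that $w^s$ is a probability vector and that $0\le\varphi_i^s\le w_i^s$.

Finally, the probability vector $q(u)=M_{u,s}p(X_s)$ satisfies

$$-q_i'(u)=\frac\theta2p_i(X_u)\big(p(X_u)\cdot q(u)-q_i(u)\big)\le\frac\theta2p_i(X_u).$$

Therefore $q_i(0)\le p_i(X_s)+\frac\theta2\int_0^sp_i(X_u)\,du$. Since $Lp_i=(1+\theta/2)p_i(H-p_i)\le(1+\theta/2)p_i$, we have $\mathbb E^yp_i(X_u)\le e^{(1+\theta/2)u}p_i(y)$. Thus $w^s_i\le(1+\theta s/2)e^{(1+\theta/2)s}p_i\le e^{(1+\theta)s}p_i$. □

We return to a general $v\in\mathcal S$. For $\alpha\in[0,1]$ and $0<\lambda<1$, define

$$A(t,\alpha)=\mathbb E\sum_ip_i(t)|a_i(t)-\alpha|,\qquad K_\lambda(t,\alpha)=\frac1{\lambda t}\,\mathbb E\log\sum_ip_i(t)e^{\lambda t|a_i(t)-\alpha|}.$$

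Jensen's inequality gives $A\le K_\lambda$. Also $\int_0^1\sup_\alpha A(t,\alpha)\,dt<\infty$, see Appendix A.

**Theorem 2.4.** *Let $v\in\mathcal S$ and $\alpha\in[0,1]$. For $\theta>-1$, every $\mathbf n$ and every $T>0$,*

$$\Big|\int_0^TR_{\mathbf n}(\mu_t,\alpha)\,dt\Big|\le\big(T\mathcal E(T)\big)^{1/2}+\int_0^TA(t,\alpha)\,dt. \tag{2.5}$$

*If $\theta\ge0$, then for $0<S<T$ and $0<\lambda<1$,*

$$|R_{\mathbf n}(\mu_T,\alpha)|\le\Big(\frac{\mathcal E(T)}S\Big)^{1/2}+\frac{(1+\theta)S}{\lambda(T-S)}+\frac1S\int_{T-S}^TK_\lambda(t,\alpha)\,dt. \tag{2.6}$$

*Proof.* By the approximation in Appendix A, we may assume that $v$ has finitely many positive terms. Take the regular field

$$\varphi_i=p_i^{n_1}\sum_{i_2,\dots,i_k}p_{i_2}^{n_2}\cdots p_{i_k}^{n_k},$$

where the sum is over indices such that $i,i_2,\dots,i_k$ are distinct. Then $0\le\varphi_i\le p_i$, so $|\varphi|\le1$. Since $\partial_i\log p_j=\mathbb 1_{\{i=j\}}-p_i$, we obtain

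$$\operatorname{div}\varphi=n_1P_{\mathbf n}-nP_{\mathbf n+\mathbf e_1},\qquad\varphi\cdot\nabla U=\theta P_{\mathbf n+\mathbf e_1},\qquad\mathbf 1\cdot\varphi=P_{\mathbf n}.$$

Consequently

$$R_{\mathbf n}(\mu_t,\alpha)=\mathbb E\big[\delta\varphi(X_t)-\alpha\mathbf 1\cdot\varphi(X_t)\big].$$

Lemma 2.2 gives $|R_{\mathbf n}(\mu_t,\alpha)|\le I(t)^{1/2}+A(t,\alpha)$. Then (2.5) follows from the Cauchy-Schwarz inequality.

Now let $\theta\ge0$, $t\in[T-S,T]$ and $s=T-t$. By the Markov property and Lemma 2.3,

$$R_{\mathbf n}(\mu_T,\alpha)=\mathbb E\big[\delta\varphi^s(X_t)-\varphi^s(X_t)\cdot a(t)\big]+\mathbb E\big[\varphi^s(X_t)\cdot(a(t)-\alpha\mathbf 1)\big].$$

The first term is at most $I(t)^{1/2}$ in absolute value. For the second, Jensen's inequality and the bound on $w^s$ give

$$\lambda t\sum_iw_i^s|a_i-\alpha|\le\log\sum_iw^s_ie^{\lambda t|a_i-\alpha|}\le(1+\theta)S+\log\sum_ip_ie^{\lambda t|a_i-\alpha|}.$$

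Averaging over $t\in[T-S,T]$ proves (2.6). □

## 3 Growth of the total mass

Throughout this section $v$ has infinitely many positive terms. We show that $F(X_t)$ grows like $\Phi(t)$, and that the particles carrying the mass have velocity $2\Phi'(t)$. The two terms in (2.4) then cancel to leading order. For $0<\lambda<1$, put

$$\omega_\lambda(t)=(1+\lambda)\hat\alpha\big((1+\lambda)^2t\big)-(1-\lambda)\hat\alpha\big((1-\lambda)^2t\big).$$

We interpret $1-1/0$ as $-\infty$.

**Lemma 3.1.** *(i) We have $\Phi(t)=\frac12\int_0^t\hat\alpha$, the function $\sqrt t\,\hat\alpha(t)$ is non-decreasing, and $\int_0^T\omega_\lambda\le4\lambda T$.*

*(ii) For $\alpha\in[0,1]$, the conditions $\Phi(t)/t\to\alpha/2$, $\ \hat\alpha(t)\to\alpha$ and $\log r(n)/\log n\to1-1/\alpha$ are equivalent.*

*(iii) If $0<\alpha\le1$ and $\limsup\Phi(t)/t\le\alpha/2$, then $\sum_iv_i^\beta<\infty$ for every $\beta>\alpha$.*

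*Proof.* (i) Clearly $0\le\Phi(t)\le t/2$. Let $\varrho(\ell)=-\log r(e^\ell)$, which is non-decreasing. Then

$$\Phi(t)=\sup_{\ell\ge0}\{g(\ell,t)-\varrho(\ell)\},\qquad g(\ell,t)=\begin{cases}\sqrt{2\ell t}-\ell,&\ell\le t/2,\\ t/2,&\ell\ge t/2.\end{cases} \tag{3.1}$$

The function $s\mapsto g(\ell,s^2)$ is convex with derivative $\min(s,\sqrt{2\ell})$. Hence $s\mapsto\Phi(s^2)$ is convex, and $s\hat\alpha(s^2)$ is a subgradient at $s$. This proves the first two claims. Moreover, since $\Phi$ is $\frac12$-Lipschitz,

$$\int_0^T\omega_\lambda=\frac{2\Phi((1+\lambda)^2T)}{1+\lambda}-\frac{2\Phi((1-\lambda)^2T)}{1-\lambda}\le2\big[\Phi((1+\lambda)^2T)-\Phi((1-\lambda)^2T)\big]\le4\lambda T.$$

(iii) Suppose that $\limsup\Phi(t)/t\le\alpha/2$, where $\alpha\in[0,1]$. Using (1.2) at $t=2\ell/\beta^2$, we get

$$\liminf_{\ell\to\infty}\frac{\varrho(\ell)}\ell\ge\frac{2\beta-\alpha}{\beta^2}-1,\qquad 0<\beta\le1.$$

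Take $\beta=\alpha$, or let $\beta\downarrow0$ if $\alpha=0$. This gives

$$\liminf_{\ell\to\infty}\varrho(\ell)/\ell\ge1/\alpha-1. \tag{3.2}$$

For $\alpha>0$ it follows that $v_{2n}\le r(n)/n\le n^{-1/\alpha+o(1)}$, which proves (iii).

(ii) The first two conditions are equivalent by the convexity in (i). Assume that they hold. If $\alpha=0$, then (3.2) is the third condition. If $\alpha>0$, then $\ell_t=\hat\alpha(t)^2t/2\sim\alpha^2t/2$, and (1.2) gives $\varrho(\ell_t)/\ell_t\to1/\alpha-1$. As $\varrho$ is monotone, $\limsup\varrho(\ell)/\ell\le1/\alpha-1$. Together with (3.2), this is the third condition.

Conversely, assume the third condition. If $\alpha>0$, then $\Phi(t)/t\to\max_\beta(\beta-\beta^2/(2\alpha))=\alpha/2$. If $\alpha=0$, then for every $M$ we have $\varrho(\ell)\ge M\ell-C_M$, and so $\limsup\Phi(t)/t\le1/(2M)$. □

The next lemma is a random energy model computation. Part (ii) shows that the interaction cannot lower the growth rate.

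**Lemma 3.2.** *Let $\theta>-1$. As $t\to\infty$,*

*(i) $\mathbb E(F(W_t)-\Phi(t))^+=o(t)$;*

*(ii) $\mathbb E(\Phi(t)-F(X_t))^+=o(t)$;*

*(iii) for each $0<\lambda<1$,*

$$\mathbb E\log\sum_ie^{W_i(t)+\lambda|B_i(t)-\hat\alpha(t)t|}\le\Phi(t)+\lambda t\,\omega_\lambda(t)+o(t).$$

*Proof.* (i) Let $t\ge1$, and let $J\le t+1$ be the least integer with $2^J>e^{t/2}$. For $0\le j<J$, let $Z_j$ be the sum of $e^{W_i(t)}$ over $2^j\le i<2^{j+1}$. Let $Z_J$ be the sum over $i\ge2^J$.

For $1\le j<J$, define $\beta\in[t^{-1/2},1]$ by $2^j=e^{\beta^2t/2}$. Subadditivity of $z^\beta$ and Hölder's inequality give

$$\mathbb EZ_j^\beta\le e^{\beta^2t/2}\,2^{j(1-\beta)}r(2^j)^\beta\le e^{\beta\Phi(t)}.$$

Also $\mathbb EZ_J\le e^{\Phi(t)}$ and $\mathbb EZ_0^{1/\sqrt t}\le e^{1/2}$. Thus $\mathbb P(\log Z_j>\Phi(t)+u)\le2e^{-u/\sqrt t}$ for all $j\le J$ and $u\ge0$. A union bound shows that the expectation in (i) is $O(\sqrt t\log t)$.

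(ii) Fix $\varepsilon>0$ and an integer $k\ge|\theta|/(2\varepsilon)$. The random set $E=\{i:|D_i(t)|>\varepsilon t\}$ has at most $k$ elements, and

$$F(X_t)\ge\log Z'-\varepsilon t,\qquad Z':=\sum_{i\notin E}e^{W_i(t)}.$$

Put $\beta=\hat\alpha(t)$. If $\beta<\varepsilon$, then $\Phi(t)\le\varepsilon t$. In this case $\log Z'\ge\min_{i\le k+1}W_i(t)\ge-\varepsilon t$ with probability tending to one.

If $\beta\ge\varepsilon$, let $M=\lceil e^{\beta^2t/2}\rceil$, and split the indices into the blocks $\{(j-1)M+1,\dots,jM\}$, $j\ge1$. Call a block good if at least $k+1$ of its indices satisfy $B_i(t)\ge(\beta-\varepsilon)t$. The number of such indices is binomial with mean at least $ct^{-1/2}e^{\varepsilon^2t/2}$. So each block is good with probability $1-o(1)$, uniformly in $\beta$.

Every good block contains such an index outside $E$, and $\sum_{j\ge1}v_{jM}\ge r(M)/M$. By Markov's inequality applied to the sum of $v_{jM}$ over the bad blocks, with probability tending to one,

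$$Z'\ge e^{(\beta-\varepsilon)t}\sum_{j\text{ good}}v_{jM}\ge e^{(\beta-\varepsilon)t}\,\frac{r(M)}{2M}\ge\frac14e^{\Phi(t)-\varepsilon t}.$$

In both cases $\mathbb P(F(X_t)<\Phi(t)-3\varepsilon t)\to0$. The $L^2$ bound following (2.3) now gives (ii).

(iii) The logarithm is at most

$$\log2+\max_\pm\Big\{\log\sum_iv_ie^{(1\pm\lambda)B_i(t)}\mp\lambda\hat\alpha(t)t\Big\}.$$

By Brownian scaling, $\log\sum_iv_ie^{(1\pm\lambda)B_i(t)}$ has the law of $F(W_{(1\pm\lambda)^2t})$. By Lemma 3.1(i),

$$\Phi((1\pm\lambda)^2t)\mp\lambda\hat\alpha(t)t\le\Phi(t)+\lambda t\,\omega_\lambda(t).$$

The claim follows from (i). □

**Lemma 3.3.** *Let $\theta\ge0$. Then $\mathbb EF(X_t)=\Phi(t)+o(t)$ and $\mathcal E(T)=o(T)$. Moreover, $K_\lambda(t,\hat\alpha(t))\le\omega_\lambda(t)+o(1)$ for each $0<\lambda<1$.*

*Proof.* Since $D_i\le0$, we have $F(X_t)\le F(W_t)$, and the first claim follows from Lemma 3.2(i, ii). Since $D_i+\lambda|D_i|\le0$,

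$$\sum_ip_ie^{\lambda t|a_i-\hat\alpha(t)|}\le e^{-F(X_t)}\sum_ie^{W_i+\lambda|B_i-\hat\alpha(t)t|}.$$

Lemma 3.2(iii) then gives the bound on $K_\lambda$.

By Lemma 3.1(i), it follows that $\limsup T^{-1}\int_0^TA(t,\hat\alpha(t))\,dt\le4\lambda$ for every $\lambda$. Hence

$$\int_0^T\mathbb E[p(t)\cdot a(t)]\,dt=\int_0^T\hat\alpha(t)\,dt+o(T)=2\Phi(T)+o(T),$$

and $\mathcal E(T)=o(T)$. □

When $\theta<0$, the drift favours the largest weight, which might escape from all the others. The condition $\alpha>-\theta$ prevents this.

**Lemma 3.4.** *Let $-1<\theta<0$ and $-\theta<\alpha\le1$, and suppose that*

$$\limsup_{t\to\infty}\frac{\Phi(t)}t\le\frac\alpha2\le\liminf_{t\to\infty}\frac{\mathbb EF(X_t)}t .$$

*Then both ratios converge to $\alpha/2$. Moreover, $A(t,\alpha)\to0$ and $\mathcal E(T)=o(T)$.*

*Proof.* We write $o_P(t)$ for terms that do not depend on $i$ and are $o(t)$ in probability. By Lemma 3.1(iii), $\sum_ie^{\beta W_i(s)-\beta^2s/2}$ is a positive martingale for each $\beta>\alpha$, so it is almost surely bounded. Therefore $W_i(s)\le\alpha s/2+o_P(t)$ for all $i$ and all $s\le t$.

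Each $D_i$ is non-decreasing. Let $\tau_i$ be the time at which it reaches 1. At most $t$ indices have $\tau_i\le t$. By the strong Markov property,

$$\mathbb P\big(\exists i:\ \tau_i\le t,\ |B_i(t)-B_i(\tau_i)|>t^{2/3}\big)\le2e^{-t^{1/3}/2}\sum_i\mathbb P(\tau_i\le t)\to0 .$$

Hence every $i$ with $\tau_i\le t$ satisfies

$$X_i(t)\le\alpha\tau_i/2+D_i(t)+o_P(t),\qquad D_i(t)\le1+|\theta|(t-\tau_i)/2.$$

With $\kappa=\alpha/|\theta|-1>0$, these two bounds give $X_i(t)+\kappa D_i(t)\le\alpha t/2+o_P(t)$. Every other $i$ satisfies $X_i(t)+\kappa D_i(t)\le W_i(t)+1+\kappa$. By Jensen's inequality and Lemma 3.2(i),

$$F(X_t)+\kappa\,p(t)\cdot D(t)\le\log\sum_ie^{X_i(t)+\kappa D_i(t)}\le\frac{\alpha t}2+o_P(t).$$

After division by $t$, the left side is bounded in $L^2$. Taking expectations and using the hypothesis, we obtain $\mathbb EF(X_t)/t\to\alpha/2$ and $\mathbb E[p(t)\cdot D(t)]=o(t)$.

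For $0\le\lambda<1$, another application of Jensen's inequality gives

$$F(X_t)-p\cdot D+\lambda\sum_ip_i|B_i-\hat\alpha(t)t|\le\log\sum_ie^{W_i+\lambda|B_i-\hat\alpha(t)t|}.$$

For $\lambda=0$, this and Lemma 3.2(i) show that $\Phi(t)/t\to\alpha/2$. So $\hat\alpha(t)\to\alpha$ and $\omega_\lambda(t)\to2\lambda\alpha$. For $\lambda>0$, Lemma 3.2(iii) then gives $\limsup A(t,\alpha)\le2\lambda$. Thus $A(t,\alpha)\to0$, and (2.4) gives $\mathcal E(T)=o(T)$. □

## 4 Convergence and classification theorems

We begin with the result for arbitrary initial weights. For $0<\varepsilon<1$, write

$$\operatorname{osc}_\varepsilon(T)=\sup\{|\hat\alpha(t)-\hat\alpha(T)|:|t-T|\le\varepsilon T\}.$$

**Theorem 4.1** (Universality)**.** *Let $\theta\ge0$, and let $v\in\mathcal S$ have infinitely many positive terms.*

*(i) As $T\to\infty$,*

$$\frac1T\int_0^Td\big(\mu_t,PD(\hat\alpha(t),\theta)\big)\,dt\to0 .$$

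*Equivalently, the integrand tends to zero outside a set of times of density zero.*

*(ii) If $T_k\to\infty$ and $\lim_{\varepsilon\downarrow0}\limsup_k\operatorname{osc}_\varepsilon(T_k)=0$, then $d\big(\mu_{T_k},PD(\hat\alpha(T_k),\theta)\big)\to0$.*

*Proof.* Fix $0<\lambda\le1/4$, and apply (2.6) with $\alpha=\hat\alpha(T)$ and $S=\lambda^2T$. By Lemma 3.3, the first term tends to zero. The second term is at most $2(1+\theta)\lambda$.

For $t\in[T-S,T]$, the times $t$ and $(1\pm\lambda)^2t$ lie within $3\lambda T$ of $T$. Hence Lemma 3.3 gives, uniformly in such $t$,

$$K_\lambda(t,\hat\alpha(T))\le\omega_\lambda(t)+|\hat\alpha(t)-\hat\alpha(T)|+o(1)\le3\operatorname{osc}_{3\lambda}(T)+2\lambda+o(1).$$

We conclude that, for every $\mathbf n$,

$$|R_{\mathbf n}(\mu_T,\hat\alpha(T))|\le3\operatorname{osc}_{3\lambda}(T)+(4+2\theta)\lambda+o(1). \tag{4.1}$$

Part (ii) follows from Lemma 2.1, on letting $k\to\infty$ and then $\lambda\downarrow0$.

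Since $u\mapsto u\hat\alpha(u^2T)$ is non-decreasing, we have $\operatorname{osc}_\varepsilon(T)\le\omega_\varepsilon(T)+\varepsilon$. By Lemma 3.1(i), the time averages of $\operatorname{osc}_\varepsilon$ are at most $5\varepsilon$. Averaging (4.1) and letting $\lambda\downarrow0$, we see that the time average of $|R_{\mathbf n}(\mu_t,\hat\alpha(t))|$ tends to zero. Lemma 2.1 then gives (i). □

Next, we identify the initial weights that lead to a fixed member of the family.

**Theorem 4.2** (Domains of attraction)**.** *Let $\theta>-1$ and $\alpha\in[0,1]$, with $\alpha>-\theta$ if $\theta<0$. Let $v\in\mathcal S$ have infinitely many positive terms. The following are equivalent:*

*(a) $\log r(n)/\log n\to1-1/\alpha$;*

*(b) $\mathbb EF(X_t)/t\to\alpha/2$;*

*(c) $T^{-1}\int_0^T\mu_t\,dt$ converges weakly on $\bar{\mathcal S}$ to $PD(\alpha,\theta)$.*

*If $\theta\ge0$, they are also equivalent to*

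*(d) $\mu_t$ converges weakly on $\bar{\mathcal S}$ to $PD(\alpha,\theta)$.*

*Proof.* The function $H=P_{(2)}$ is continuous on $\bar{\mathcal S}$, and its mean under $PD(\alpha,\theta)$ is $(1-\alpha)/(1+\theta)$. So (c) implies (b), by (2.3).

Let $\theta\ge0$. By Lemmas 3.1(ii) and 3.3, both (a) and (b) are equivalent to $\hat\alpha(t)\to\alpha$. This convergence implies (d), by Theorem 4.1(ii) and the continuity of (2.2) in $\alpha$. Clearly (d) implies (c).

Let $\theta<0$. By Lemmas 3.1(ii) and 3.2(ii), either of (a) and (b) implies the hypothesis of Lemma 3.4. That lemma gives both (a) and (b), and shows that the right side of (2.5) is $o(T)$. Since $R_{\mathbf n}$ is linear in the measure, Lemma 2.1 gives (c). □

We can now characterise the whole two-parameter family.

**Theorem 4.3** (Classification)**.** *Let $\theta>-1$. A probability $\mu$ on $\mathcal S$ is stationary for $V$ if and only if*

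$$\mu=\int_{\mathcal A_\theta}PD(\alpha,\theta)\,\Lambda(d\alpha)$$

*for a probability $\Lambda$ on $\mathcal A_\theta$. The measure $\Lambda$ is unique. In particular, the extremal stationary laws are exactly the laws $PD(\alpha,\theta)$, $\alpha\in\mathcal A_\theta$.*

*Proof.* The number of positive weights is conserved, so we may treat each of its values separately. By Appendix B, the finite values give exactly the laws $PD(-\theta/m,\theta)$, $m\ge1$, when $\theta>0$, and only $PD(-\theta,\theta)$ when $\theta\le0$. It remains to consider infinitely many positive weights.

*Stationarity.* Let $0\le\alpha<1$ and $\alpha>-\theta$. Take $v_n\propto n^{-1/\alpha}$, or $v_n=2^{-n}$ if $\alpha=0$. By Theorem 4.2, $\nu_T=T^{-1}\int_0^T\mu_t\,dt$ converges to $PD(\alpha,\theta)$. All these laws are carried by $\mathcal S$, so the convergence holds weakly on $\mathcal S$.

The semigroup $\Pi_s$ of $V$ preserves $C_b(\mathcal S)$, see Appendix A. For $f\in C_b(\mathcal S)$ we have

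$$\Big|\int(\Pi_sf-f)\,d\nu_T\Big|\le\frac{2s\|f\|_\infty}T.$$

Letting $T\to\infty$ shows that $PD(\alpha,\theta)$ is stationary.

*Completeness.* Let $\mu$ be stationary and carried by sequences with infinitely many positive terms. Then $0<H<1$ almost surely. By Birkhoff's theorem, $t^{-1}\int_0^tH(V(s))\,ds$ converges almost surely to a conditional expectation of $H(V(0))$, which also lies in $(0,1)$. By bounded convergence, for $\mu$-almost every $v$,

$$\frac1t\int_0^t\mathbb E_vH(V(s))\,ds\to h(v)\in(0,1).$$

By (2.3), $\mathbb E_vF(X_t)/t\to\alpha(v)/2$, where

$$\alpha(v)=1-(1+\theta)h(v)\in(-\theta,1).$$

Lemma 3.2(ii) and $\Phi\ge0$ show that $\alpha(v)\ge0$. Thus condition (b) of Theorem 4.2 holds, and the time-averaged laws started from $v$ converge to $PD(\alpha(v),\theta)$. Integrating over $v$ and using stationarity, we obtain

$$\mu=\int PD(\alpha(v),\theta)\,\mu(dv).$$

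*Uniqueness.* By (2.2), the numbers $\int P_{(n)}\,d\mu$ determine $\int(1-\alpha)_{n-1}\,\Lambda(d\alpha)$ for every $n$. They therefore determine all moments of $\Lambda$. Since $\mathcal A_\theta$ is bounded, they determine $\Lambda$. □

## 5 Examples

In this section $\theta\ge0$.

### 5.1 Regularly decaying weights

Table 1 lists some consequences of Theorem 4.2. In the last row the largest share tends to zero in probability.

Table 1: Limit of $\mu_t$ for $\theta\ge0$.

| Initial weights | Limit |
|---|---|
| $v_n\propto\exp(-n^c)$, $c>0$ | $PD(0,\theta)$ |
| $v_n\propto n^{-1/\alpha}$, $0<\alpha<1$ | $PD(\alpha,\theta)$ |
| $v_n\propto n^{-1}(\log(n+1))^{-2}$ | $PD(1,\theta)$ |

### 5.2 One initial state that visits every index in $[0,1]$

Let $\ell_j=j!$, $N_0=0$ and $N_j=\lceil e^{\ell_j}\rceil$. With a normalising constant $c$, set

$$v_i=\frac{c\,e^{-\ell_j/4}}{N_j-N_{j-1}},\qquad N_{j-1}<i\le N_j .$$

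Fix $u>0$ and take $t=u\ell_j$. In (3.1), consider separately the ranges $e^\ell\le N_{j-1}$, $N_{j-1}<e^\ell\le N_j$ and $e^\ell>N_j$. After division by $\ell_j$, the three suprema tend to $0$, $g(1,u)-1/4$ and $-\infty$. Hence

$$\Phi(u\ell_j)/\ell_j\to\max\{0,\ g(1,u)-1/4\}.$$

The limit is continuously differentiable except at $u=1/2$. By convexity in $\sqrt u$, the functions $\hat\alpha(u\ell_j)$ converge locally uniformly away from that point. Theorem 4.1(ii) gives

$$\mu_{u\ell_j}\to\begin{cases}PD(0,\theta),&0<u<1/2,\\ PD\big(\min\{1,\sqrt{2/u}\},\theta\big),&u>1/2.\end{cases}$$

So every $PD(\alpha,\theta)$ with $0\le\alpha\le1$ is a limit point of the same family $(\mu_t)$.

### 5.3 The exceptional times

The same example shows that the exceptional set in Theorem 4.1(i) cannot be omitted. The function $\mathbb EH(V(t))$ is continuous in $t$. It tends to $1/(1+\theta)$ along $t=\ell_j/4$, and to $0$ along $t=\ell_j$. For large $j$, it therefore equals $1/(2+2\theta)$ at some $t_j\in[\ell_j/4,\ell_j]$.

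Fix $0<\varepsilon<1/2$. For large $j$ and all $\beta\in[\varepsilon,1]$, we have $\log r(e^{\beta^2t_j/2})=-\ell_j/4+O(1)$. In (1.2), the value $\beta=1$ is then better than every $\beta\in[\varepsilon,1-\varepsilon]$. So $\hat\alpha(t_j)$ approaches the set $\{0,1\}$. Comparing the means of $H$, we see that $d(\mu_{t_j},PD(\hat\alpha(t_j),\theta))$ stays bounded away from zero.

## A Construction and finite approximation of the process

For a probability vector $w$ and $z\in\ell^\infty$, let $w[z]$ be the probability vector proportional to $(w_ie^{z_i})$. Then

$$\|w[z]-w[z']\|_1\le2\|z-z'\|_\infty,\qquad\|w[z]-w'[z]\|_1\le2e^{2\|z\|_\infty}\|w-w'\|_1 .$$

Let $w(t)$ be the probability vector proportional to $(v_ie^{B_i(t)})$. Since $\mathbb E\sum_iv_i\sup_{s\le T}e^{B_i(s)}<\infty$, the path $w$ is almost surely continuous in $\ell^1$. Equation (1.1) is equivalent to the ordinary differential equation

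$$D'(t)=-\frac\theta2\,w(t)[D(t)],\qquad D(0)=0,$$

in $\ell^1$. This has a unique global solution, and $p(t)=w(t)[D(t)]$. The shares after time $t$ are obtained from $p(t)$ and the later increments of $B$ by the same rule. The rule commutes with relabelling, so $V$ is a Markov process.

Suppose that $v^N\to v$ in $\mathcal S$, which is equivalent to convergence in $\ell^1$. Use the same Brownian motions for every $N$. Then $w^N\to w$ in $\ell^1$, locally uniformly in time, in probability. By Gronwall's inequality, the same holds for $D^N\to D$ and $p^N\to p$. Ranking is a contraction in $\ell^1$, so the semigroup of $V$ preserves $C_b(\mathcal S)$.

Now let $v^N$ be proportional to $(v_1,\dots,v_N,0,\dots)$. Passing to the limit in the finite-dimensional Itô formula gives (2.3). Moreover,

$$p_i^N(t)\le\frac{v_i}{v_1}e^{B_i(t)-B_1(t)+|\theta|t},\qquad|D_i^N(t)|\le\frac{|\theta|t}2 .$$

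Hence, for $0<t\le T$ and a constant $C$ depending on $v$, $\theta$ and $T$,

$$\mathbb E\sum_i\sup_Np^N_i(t)|a^N_i(t)|\le Ct^{-1/2},\qquad\mathbb E\sum_i\sup_Np^N_i(t)e^{t|a_i^N(t)|}\le C .$$

By dominated convergence, every term in (2.5) and (2.6) for $v^N$ converges to the corresponding term for $v$.

## B Finitely many weights

The case of one positive weight is trivial. Let there be $m\ge2$ positive weights. The projection of $X$ onto the hyperplane $\sum_iy_i=0$ is a non-explosive elliptic diffusion with positive transition densities. It is symmetric with respect to $e^{-\theta F(y)}dy$.

On this hyperplane, $e^{-\theta F}=\prod_ip_i^{\theta/m}$, and Lebesgue measure is proportional to $\prod_ip_i^{-1}\,dp$. The symmetrising measure is therefore proportional to

$$\prod_{i=1}^mp_i^{\theta/m-1}\,dp,$$

which is finite exactly when $\theta>0$.

If such a diffusion has an invariant probability, it is Harris recurrent, and its invariant $\sigma$-finite measure is unique up to a constant. So there is no invariant probability for $\theta\le0$. For $\theta>0$, the symmetric Dirichlet law is the only one.

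Finally, a stationary law of $V$ becomes a stationary law of the labelled shares after a uniform random permutation. Thus the only stationary law of $V$ with $m$ positive weights is $PD(-\theta/m,\theta)$ when $\theta>0$, and there is none when $\theta\le0$.
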